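# Equilibrium measures of kernel-based Gibbs measures: Counting the circles of the truncated logarithmic gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic herding draws quadrature nodes from a Gibbs measure whose kernel is finite on the diagonal. Its basic illustration is the planar logarithmic gas truncated at scale $\epsilon$, whose equilibrium measure looks like the uniform law on a disc. We ask what this measure really is. For every $\epsilon>0$ it is carried by finitely many concentric circles, and our main result counts them. For any radial, real-analytic confinement with positive Laplacian, there are $(1+o(1))R^2/(2\epsilon^2)$ circles, where $R$ is the radius of the limiting disc. Near radius $r$ their typical spacing is $\epsilon^2/(R-r)$, which is far below the truncation scale and does not depend on the local density. The proof continues the effective potential to complex radii, where an exact count of its critical points is possible.

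*MSC codes:* 31A15, 30C15, 82B21, 65C05.

## 1 Introduction

Numerical integration replaces a probability measure by the empirical measure of $n$ nodes, and it benefits from nodes that repel each other. Rouault, Bardenet and Maïda (2024) obtain such nodes by sampling from the density proportional to

$$\exp\Big(-\beta_n\Big[\frac1{2n^2}\sum_{i\ne j}K(x_i,x_j)+\frac1n\sum_iV(x_i)\Big]\Big).$$

At low temperature, the nodes approximate the *equilibrium measure*, which minimizes

$$I_K^V(\mu)=\frac12\iint\{K(x,y)+V(x)+V(y)\}\,d\mu(x)\,d\mu(y)\tag{1}$$

over probability measures. Kernel quadrature requires $K$ to be finite on the diagonal, so the singular kernels of electrostatics are truncated. The first experiment of that paper takes $V(x)=|x|^2/2$ on $\mathbb R^2$ and

$$K_\epsilon(x,y)=-\log(|x-y|^2+\epsilon^2).$$

For $\epsilon=0$ the equilibrium measure is uniform on a disc, and the authors expect it to stay close to uniform after truncation.

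This is true in the weak topology. However, $K_\epsilon$ and $V$ are analytic, which forces the equilibrium measure to be singular: the disc breaks into finitely many circles. *How many circles are there, and where are they?*

Since the kernel blurs details smaller than $\epsilon$, one might guess about $1/\epsilon$ circles. We prove that there are $(1+o(1))\epsilon^{-2}$. Their radii follow a triangular law, densest at the centre, where the circles carry the least mass. The same law holds for a whole class of confinements, which enter only through the radius of the disc.

Our results are limited to the plane and to radial confinements. They concern the equilibrium measure, and we do not determine how many nodes are needed to see the circles.

Section 2 reviews earlier work and Section 3 states the results. Section 4 gives a heuristic and open questions, and Section 5 contains the proofs.

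## 2 Related work

**Equilibrium measures of Gibbs measures.** Convergence of the nodes to the minimizer of (1) follows from the large deviation principle of Chafaï, Gozlan and Zitt (2014). The concentration inequality of Rouault et al. (2024) assumes that this minimizer has finite entropy, which they ensure by building $V$ from the kernel embedding of the target. Truncated Coulomb kernels also appear in Rouault et al. (2025). Without truncation, the radial problem is solved explicitly in Saff and Totik (1997, Section IV.6).

**Discreteness of minimizers.** It is well known that analyticity forces discreteness. See Fellner and Raoul (2010) for aggregation equations on the line, and Chakrabarty and Samorodnitsky (2018) for smooth covariance kernels. Carrillo, Figalli and Patacchini (2017) bound the number of atoms for mildly repulsive potentials in dimension one. The finiteness statement in Proposition 3.1 is an instance of the same principle. We know of no earlier result giving even the order of growth of the support when the truncation of a Coulomb kernel is removed.

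**Counting atoms in information theory.** The closest quantitative results concern a different variational problem. The optimal input of a scalar Gaussian channel with amplitude bound $A$ is finitely supported (Smith, 1971). Dytso, Yagli, Poor and Shamai (2020) bounded the number of atoms by counting complex zeros, and Abbott and Machta (2019) predicted the order $A^{4/3}$. Recent preprints give a lower bound of this order (Firdaus, Barletta and Dytso, 2026) and sharp asymptotics (Li, 2026; see also arXiv:2612.08808). The Poisson channel is treated in arXiv:2612.15358, whose proof also has a spectral rigidity step.

Those problems maximize a mutual information on an interval. Ours is planar and long-range, with a free boundary and a general confinement. Its kernel has complex singularities at distance $\epsilon$ from the real axis, and they determine both the exponent and the method.

## 3 Main results

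### 3.1 The equilibrium measure

We identify radial functions with their profiles.

**Assumption 1.** The potential $V:\mathbb R^2\to\mathbb R$ is radial and real-analytic, $\Delta V>0$ everywhere, and $RV'(R)=2$ for some $R>0$.

Since $(rV')'=r\Delta V$, the radius $R$ is unique. For $\epsilon=0$, the equilibrium measure has density $\Delta V/4\pi$ on the disc of radius $R$. Let $\sigma_r$ be the uniform probability on the circle of radius $r$, with $\sigma_0=\delta_0$.

**Proposition 3.1.** *Under Assumption 1, for every $\epsilon>0$, the energy (1) with kernel $K_\epsilon$ has a unique minimizer. It has the form*

$$\mu_\epsilon=\sum_{j=1}^{N_\epsilon}\lambda_j\sigma_{r_j},\qquad \lambda_j>0,\quad 0\le r_1<\dots<r_{N_\epsilon}\le R.$$

*The effective potential $\zeta_\epsilon=V+\int K_\epsilon(\cdot,y)\,d\mu_\epsilon(y)-\mathrm{const}$, normalized to have minimum zero, vanishes on these circles. Uniformly in $r\le R$, we have $\mu_\epsilon(|x|\le r)=rV'(r)/2+O(\epsilon)$ as $\epsilon\to0$.*

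### 3.2 The number and position of the circles

**Theorem 3.2.** *Under Assumption 1, as $\epsilon\to0$,*

$$N_\epsilon\sim\frac{R^2}{2\epsilon^2},\qquad \frac1{N_\epsilon}\sum_j\delta_{r_j}\longrightarrow\frac{2(R-r)}{R^2}\mathbf 1_{[0,R]}(r)\,dr\quad\text{weakly}.$$

*Moreover, let $r=r(\epsilon)$ satisfy $r/\epsilon\to\infty$ and $(R-r)/\epsilon\to\infty$.*

1. *The interval $[r,r+\epsilon]$ contains $(1+o(1))(R-r)/\epsilon$ radii.*
2. *Uniformly over all but a vanishing fraction of these radii,*
$$r_{j+1}-r_j\sim\frac{\epsilon^2}{R-r},\qquad\lambda_j\sim\frac{r\Delta V(r)}2\,\frac{\epsilon^2}{R-r}.$$
3. *The barriers between the circles satisfy*
$$\max_{[r,r+\epsilon]}\zeta_\epsilon=\epsilon^2\exp\Big(-(2\pi+o(1))\frac{R-r}\epsilon\Big).$$

At fixed $R$, changing the confinement thus changes the masses of the circles but, to leading order, not their spacing.

### 3.3 Application to the quadratic confinement

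For $V(x)=|x|^2/2$, the normalization (1) gives $R=\sqrt2$.

**Corollary 3.3.** *For $V(x)=|x|^2/2$, the equilibrium measure consists of $(1+o(1))\epsilon^{-2}$ circles.*

Figure 1 of Rouault et al. (2024) uses $\epsilon=10^{-2}$ and $10^3$ nodes. The leading term is then $10^4$ circles, so the figure cannot resolve them.

## 4 Discussion

The following heuristic, which is not used in the proofs, explains the constant. Take $\epsilon$ as the unit of length and place circles where a phase $\Theta$ is a multiple of $2\pi$. At high frequency, the kernel acts as a translation by $i$. It therefore turns the ripple $e^{i\Theta(x)}$ of the measure into a positive multiple of

$$e^{i\Theta(x+i)}\approx e^{i\Theta(x)}\,e^{-\Theta'(x)}\,e^{-i\Theta''(x)/2}.$$

Equally spaced circles would sit at the maxima of their own potential. To sit at the minima they need $e^{-i\Theta''/2}=-1$, and the smallest solution is $|\Theta''|=2\pi$. The density of circles then changes by one per unit length, whatever their masses.

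This suggests the same law for truncated Coulomb kernels in higher dimension, which we have not proved. Non-radial confinements are also open. Finally, point 3 suggests that the Gibbs measure resolves the circles only within distance about $\frac{\epsilon}{2\pi}\log(\beta_n/n)$ of the edge. It would be interesting to establish such a freezing front.

## 5 Proofs

Constants $c,C>0$ do not depend on $\epsilon$, which is taken small enough from Section 5.2 on. Besides Jensen's formula and the two-constants theorem, we use three facts.

* **(F1)** A sequence of subharmonic functions $v_k$, locally bounded above and bounded in $L^1_{\rm loc}$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$. If $v$ is continuous, then $v_k\le v+o(1)$ locally uniformly (Hörmander, 1983, Theorem 4.1.9).
* **(F2)** If $k\in L^1(\mathbb R)$, $\hat k$ has no zero, $h$ is bounded and $k*h=0$, then $h=0$ (Wiener's theorem).
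* **(F3)** If $v$ is harmonic on $I\times(0,y_0)$ and $\phi\in C_c^\infty(I)$, then $y\mapsto\int\phi(x)v(x+iy)\,dx$ and its derivative are bounded by $C_{\phi,y_0}\|v\|_{L^1}$. Indeed, its second derivative is $-\int\phi''v\,dx$.

### 5.1 Proof of Proposition 3.1

The integrand of (1) is continuous and at least $U(x)+U(y)-\log(1+\epsilon^2)$, where

$$U(x)=V(x)-\log(1+|x|^2)\ge c\log(1+|x|^2)-C.$$

A minimizer therefore exists and has a finite logarithmic moment. Perturbing it towards Dirac masses shows that its effective potential is minimal on its support. This potential tends to infinity, so the support is compact.

The formula $-\log s=\int_0^\infty(e^{-ts}-e^{-t})\,dt/t$ shows that (1) is strictly convex on compactly supported probabilities. Hence the minimizer is unique, and so radial. The profile of $\zeta_\epsilon$ is analytic and tends to infinity, so it has finitely many zeros. The remaining claims follow from Lemma 5.1(a) and (b). ∎

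### 5.2 Rescaling and first bounds

Put $N=N_\epsilon$, $L=R/\epsilon$, $a_j=r_j/\epsilon$, $m_j=2\lambda_j/\epsilon^2$ and $\mu=\sum_jm_j\sigma_{a_j}$. Points of the plane are written $X,Y$, and $z=x+iy$ is a complexified radius. Let

$$\zeta=\epsilon^{-2}\zeta_\epsilon(\epsilon\,\cdot),\qquad g=\tfrac12(\Delta V)(\epsilon\,\cdot),\qquad\eta(X)=(1+|X|^2)^{-2}.$$

Then

$$\Delta\zeta=2(g-\eta*\mu).\tag{2}$$

Write $rV'(r)=\mathsf P(r^2)$, with $\mathsf P$ holomorphic near $[0,\infty)$, and set $P(z)=\epsilon^{-2}\mathsf P(\epsilon^2z^2)$. We have $P'=2zg$ and $P(L)=\sum_jm_j$, and $g\asymp1$ on $[0,2L]$.

The mean of $\log(A-B\cos t)$ over $t$ is $\log\frac12(A+\sqrt{A^2-B^2})$. Differentiating gives

$$F(z):=z\zeta'(z)=P(z)-\frac12\sum_jm_j\big(1+\varphi_{a_j}(z)\big),\tag{3}$$

where, with principal roots,

$$\varphi_a(z)=\frac{z^2-a^2-1}{\sqrt{(z-a)^2+1}\sqrt{(z+a)^2+1}},\qquad\varphi_a'(z)=\frac{4z(z^2+a^2+1)}{((z-a)^2+1)^{3/2}((z+a)^2+1)^{3/2}}.\tag{4}$$

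Thus $F$ is even, real on both axes, and holomorphic on $\{|x|\le2L,\ |y|\le1\}$ except at the points $\pm a_j\pm i$. For $x\ge1$ and $|y|\le1$,

$$|\varphi_a'(z)|\le\frac{Cx}{x+a}\,|(z-a)^2+1|^{-3/2}.\tag{5}$$

**Lemma 5.1.** *Let $M(x)=\sum_{a_j\le x}m_j$.*

*(a) We have $a_N\le L$, and every unit disc has $\mu$-mass at most $C$.*

*(b) Consecutive points of $\{0,a_1,\dots,a_N,L\}$ are at most $C$ apart. On $[0,L]$ we have $|M-P|\le C(1+x)$ and $\zeta+|\zeta'|\le C$.*

*(c) For $1\le x\le L$ and $0\le y\le1$,*

$$|F'(z)|\le Cx+C\sum_{|a_j-x|\le1}m_j|z-a_j-i|^{-3/2}.\tag{6}$$

*In this range $|\zeta'(z)|\le C(1-y)^{-1/2}$, and $|\zeta'(x+i)|$ has integral at most $C$ on unit intervals.*

*Proof.* (a) Since $F(a_j)=0$ and $|\varphi_a|\le1$ on $\mathbb R$, we get $P(a_j)\le P(L)$. On the support of $\mu$ we have $\Delta\zeta\ge0$, so $\eta*\mu\le C$ there by (2). This bounds the mass of every unit disc that meets the support. In particular, the radii in $[t,t+1]$ carry mass at most $C(1+t)$.

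(b) For real $x\ge1$, write $\varphi_a(x)=T/\sqrt{1+T^2}$ with $T=(x^2-a^2-1)/2x$. This shows that

$$\Big|\frac{1+\varphi_a(x)}2-\mathbf 1_{a\le x}\Big|\le\frac{Cx^2}{x^2+(x^2-a^2)^2}.$$

Summing with (a) gives

$$|F(x)-P(x)+M(x)|\le Cx.\tag{7}$$

So $|M-P|\le C(1+x)$ holds at each of the points $0,a_j,L$. For two consecutive such points $a<a'$, part (a) gives $P(a')-P(a)\le C(1+a')$, whence $a'-a\le C$. The bound on $M-P$ then extends to $[0,L]$. The bound on $\zeta'$ follows from (7) for $x\geq 1$ and from (2) for $x\le1$. The bound on $\zeta$ follows since $\zeta(a_j)=0$.

(c) Sum (5) using (a), then integrate vertically from the real axis. ∎

### 5.3 An exact count of the zeros

**Lemma 5.2.** *For $a\ge0$ and $0<x\ne a$, let $s=x^2$, $p=s-a^2$ and $f_a(s)=\operatorname{Im}\varphi_a(x+i)/x$. Then $f_a>0$, $f_a\to\infty$ as $x\to a$, and*

$$f_a''\ge\frac{f_a}{4p^2},\qquad\qquad f_a'\ge\frac{f_a}{2|p|}\quad\text{if }x<a.$$

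*If $|x-a|\le C$, then $f_a\ge c/(1+x)$.*

*Proof.* The notation here is local to this proof. Let $q=p-4+4ix$. Then $\varphi_a(x+i)=(p+q)/(2\sqrt p\sqrt q)$, where $\sqrt p=-i\sqrt{|p|}$ if $p<0$. Since $\operatorname{Re}\sqrt q\,\operatorname{Im}\sqrt q=2x$,

$$f_a=\frac{|q|-|p|}{|q|\sqrt{|p|}\,\operatorname{Re}\sqrt q}\quad(p>0),\qquad f_a=\frac{|q|-|p|}{|q|\sqrt{|p|}\,\operatorname{Im}\sqrt q}\quad(p<0).$$

We have $|q|^2-p^2=8(x^2+a^2+2)$ and $|q|=|x-a+2i|\,|x+a+2i|$. This gives positivity, the blow-up, and $f_a\ge4(x^2+a^2+2)/|q|^3$, which implies the last claim.

Now set

$$\tau=\frac p4,\quad S=\frac{|q|}4=\sqrt{(\tau+1)^2+a^2},\quad\alpha=\frac{S+\tau+1}2>1,\quad\beta=\frac{S-\tau-1}2\ge0.$$

In these variables,

$$f_a=\frac{2\beta+1}{4S\sqrt{\tau(\alpha-1)}}\quad(\tau>0),\qquad f_a=\frac{2\alpha-1}{4S\sqrt{|\tau|(\beta+1)}}\quad(\tau<0).$$

Let $b=\beta/S$ and $w=S/|\tau|$, and let primes now denote derivatives in $\tau$. Then $S=\alpha+\beta$, $\alpha'=1-b$, $\beta'=-b$ and $\alpha''=\beta''=2b(1-b)/S$.

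If $\tau>0$, then $b<1/2$ and $w\ge1/(1-2b)$. With $t=2\beta/(2\beta+1)<1$ and $v=\alpha/(\alpha-1)>1$,

$$S^2(\log f_a)''=\frac{w^2}2-4b(1-b)+(1-2b)^2+t(2-2b-t)+\frac v2(v-2b).$$

The last three terms are nonnegative, and $4b(1-b)(1-2b)^2\le1/4$. So the sum is at least $w^2/4$.

If $\tau<0$, then $|\tau|=\beta+1-\alpha<\beta$, so $wb>1$. With $t=1/(2\alpha-1)$ and $v=\beta/(\beta+1)$,

$$S(\log f_a)'=\frac w2+t+2b+\frac v2,$$

$$S^2(\log f_a)''=\frac{w^2}2-6b+8b^2+t(2b-2-t)+v\Big(\frac v2-1+b\Big).$$

The first line gives the bound on $f_a'$. Adding its square to the second line gives

$$S^2\frac{f_a''}{f_a}=\frac{3w^2}4+(12b^2-6b+2wb)+t(w+6b-2+v)+v\Big(\frac w2+3b-1+\frac{3v}4\Big).$$

Each bracket is positive because $wb>1$. ∎

Set $L'=L+C_1$, where $C_1$ is a large constant. On the segment $L'+i[0,1]$, inequality (5) gives $F'/L=2g(L)+O(C_1^{-2})+o(1)$. Also $F(L')\ge P(L')-P(L)\ge cC_1L$. Using (7) for the upper bound, we can fix $C_1$ so that

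$$|F(L'+iy)|\asymp L\quad\text{and}\quad\operatorname{Im}F(L'+iy)>0\qquad(0<y\le1).\tag{8}$$

Let $\Phi(s)=\operatorname{Im}F(x+i)/x$, where $s=x^2$ and $0<x\le L'$. By Lemma 5.1(b), the radii within a suitable distance $C$ of $x$ carry mass at least $c(1+x)$. Lemma 5.2 then gives $\sum_jm_jf_{a_j}''\ge c(1+x)^{-2}$, and also $\sum_jm_jf_{a_j}'\ge c$ if $x<a_1$.

With $r=\epsilon x$, the contribution of $P$ to $\Phi$ is

$$\int_{-1}^1\mathsf P'(r^2-\epsilon^2+2i\epsilon tr)\,dt.$$

This is an even function of $r$, holomorphic and bounded on a fixed neighbourhood of $[-2R,2R]$. Its first two derivatives in $s$ are therefore $O(\epsilon^2)$ and $O(\epsilon^4)$. Hence, away from the radii,

$$\Phi''\le-c(1+x)^{-2},\qquad\Phi'<0\ \text{ if }x<a_1,\qquad\Phi\to-\infty\ \text{ as }x\to a_j.\tag{9}$$

We call the intervals $(a_j,a_{j+1})$ *gaps*, and put $\nu(x)=\#\{j:a_j>x\}$.

**Lemma 5.3.** *The function $F$ has no zero in $\Omega=(0,L')\times(0,1)$. Let $\theta$ be its argument there, with $\theta(L')=0$. On each gap with $a_j>0$, the following hold.*

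*(a) The zeros of $F$ are the two endpoints and one interior point, all simple. Moreover $\theta(x)-2\pi\nu(x)=-\pi\mathbf 1_{\zeta'(x)<0}$.*

*(b) The function $\operatorname{Im}F(x+i)$ has exactly two zeros. On the three intervals they determine, from left to right, $\theta(x+i)-2\pi\nu(x)$ lies in $(\pi,2\pi)$, $(0,\pi)$ and $(-\pi,0)$.*

*On $(a_N,L')$, we have $\theta(x)=0$ and $0<\theta(x+i)<2\pi$.*

*Proof.* The function $F$ vanishes at each radius and, by Rolle's theorem, in each gap. This gives $Z$ positive zeros, where $Z=2N-1$ if $a_1>0$ and $Z=2N-2$ otherwise. There is also a zero of order at least two at the origin.

By (8) and (9), $\operatorname{Im}F(x+i)$ has one zero in $(a_N,L')$, at most two in each gap, and at most one in $(0,a_1)$. It therefore has at most $Z+1$ zeros in $(0,L')$.

Follow a continuous argument $\theta$ of $F$ counterclockwise along $\partial\Omega$, starting at $L'$. Make small indentations into $\Omega$ around the zeros and singularities on the boundary. We track the index $\lfloor\theta/\pi\rfloor$, which is $0$ at $L'+i$ by (8).

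*Singularities on the top side.* For $a>0$ we have $\varphi_a(z)\sim c_a(z-a-i)^{-1/2}$ near $a+i$. Here $\arg c_a=\frac12\arg(-1+ia)\in(\frac\pi4,\frac\pi2)$ and $\arg(z-a-i)\in[-\pi,0]$. So $\operatorname{Im}F<0$ near $a_j+i$, and the index is odd and constant along the indentation. If $a_1=0$, then $F\sim m_1/(z^2+1)$ near $i$, and $\theta$ rises to the next multiple of $\pi$ along the corner indentation.

*The rest of the top side.* The index changes only at zeros of $\operatorname{Im}F$, and it rises by at most one at each. This includes zeros of $F$, whose indentations decrease $\theta$. On reaching the imaginary axis we therefore have $\theta\le(Z+2)\pi$.

*The two axes.* Here $F$ is real, so $\theta$ changes only at indentations. It drops by $\pi$ per zero, counted with multiplicity, and by half as much at a corner. The total drop is at least $(Z+1)\pi$.

The total change of $\theta$ is thus at most $\pi$. It equals $2\pi$ times the number of zeros in $\Omega$, so there are none. The inequalities above then lose exactly $\pi$ in total.

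By parity, the loss would be at least $2\pi$ if the index rose by less than two across a gap with $a_j>0$, or by less than one across $(a_N,L')$. The same is true if there were an additional real zero, counted with multiplicity, at or beyond the first positive radius, because $\zeta'$ changes sign from negative to positive at each such radius. Reading $\theta$ leftwards from $L'$ along both horizontal sides gives the claims. ∎

Define

$$u=\log|\zeta'|,\qquad\rho(x)=-\frac1\pi\int_0^1u(x+iy)\,dy.$$

The singularities of $u$ are logarithmic, so $\rho$ is continuous. By the Cauchy–Riemann equations, outside a finite set,

$$-\pi\rho'(x)=\theta(x+i)-\theta(x)-\arctan(1/x).\tag{10}$$

Hence $\rho$ is $4$-Lipschitz on $[a_2,L']$, and $\rho(L')=O(1)$ by (8). We will show that $\rho$ is the local density of radii, and then that the right side of (10) has average $\pi$.

### 5.4 The local density of radii

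In Sections 5.4 and 5.5, fix a sequence $\epsilon\to0$ and points $x_0$ with $x_0\to\infty$ and $L-x_0\to\infty$. Since every limit will be identified, we pass to subsequences freely. Assume $g(x_0)\to g_0>0$, and put

$$\rho=\rho(x_0),\qquad w_j=\frac{m_j}{2x_0g_0},\qquad w=\sum_jw_j\delta_{a_j-x_0}.$$

**Lemma 5.4.** *The measures $w$ converge vaguely to Lebesgue measure, and $\rho\to\infty$.*

*Proof.* By Lemma 5.1 we may assume that $w\to w_\infty$, where $dw_\infty=dt+dE$ for a bounded function $E$. We may also assume that $\zeta(x_0+\cdot)\to\zeta_\infty$ locally uniformly on $|y|<1$. On $\mathbb R$, the function $\zeta_\infty$ is bounded and nonnegative, and it vanishes on the support of $w_\infty$.

Let $k(t)=(1+t^2)^{-3/2}$. It has integral $2$, and $\hat k>0$ because $k$ is a mixture of Gaussians. By (3)–(5), $\zeta_\infty''=g_0(2-k*w_\infty)$. After adding a constant to $E$, this gives $\zeta_\infty'=-g_0\,k*E$.

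Let $\chi(t)=e^{-|t|/T}$. Integrating by parts in $\int\chi^2\zeta_\infty\,dw_\infty=0$ gives

$$\Big(1-\frac CT\Big)\int\chi^2\zeta_\infty\,dt\le-g_0\int\chi^2E\,(k*E)\,dt\le C\iint k(s-t)\big(\chi(s)-\chi(t)\big)^2\,ds\,dt.$$

For the last step, symmetrize and use $\int\chi E\,(k*(\chi E))\ge0$. The right side is at most $C\int k(h)\min(h^2/T,T)\,dh$, which tends to zero as $T\to\infty$.

So $\zeta_\infty=0$, and $E=0$ by (F2). Thus $u(x_0+iy)\to-\infty$ for $y<1$, and the upper bound of Lemma 5.1(c) gives $\rho\to\infty$. ∎

**Lemma 5.5.** *The functions $v_\epsilon=u(x_0+\cdot)/\rho$ converge to $-2\pi(1-|y|)$ in $L^1_{\rm loc}(|y|<1)$, and locally uniformly on $0<|y|<1$. Consequently:*

*(a) For fixed $s<t$, the interval $x_0+[s,t]$ contains $(t-s+o(1))\rho$ radii.*

*(b) $\zeta''/(\rho\zeta')\to-2\pi i$ at $x_0+z$, locally uniformly on $0<y<1$.*

*(c) $|\zeta|+|\zeta'|+|\zeta''|\le e^{-2\pi\rho(1-|y|)+o(\rho)}$ at $x_0+z$, locally uniformly on $|y|<1$.*

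*Proof.* We have $v_\epsilon\le\rho^{-1}(C-\frac12\log(1-|y|))$. The Lipschitz bound on $\rho(\cdot)$ gives $\int_0^1v_\epsilon(t+iy)\,dy\to-\pi$ locally uniformly in $t$. For every bounded interval $I$, therefore,

$$\limsup\|v_\epsilon\|_{L^1(I\times(0,1))}\le\pi|I|.\tag{11}$$

By (F1), a subsequence converges to some $v$. By Lemma 5.3, the functions are harmonic off the real axis, so the convergence is locally uniform there. Since $\Delta u/2\pi$ counts zeros, $x_0+I$ meets $O(\rho)$ gaps.

On such a gap, let $\xi_1,\xi_2$ be the zeros from Lemma 5.3(b). The concavity bound (9) gives

$$|\zeta'(x+i)|\ge\tfrac12|\Phi(x^2)|\ge c\,|x-\xi_1|\,|x-\xi_2|.$$

So the negative part of $u(x+i)$ has integral at most $C\sqrt\ell$ on a gap of length $\ell$. By Cauchy–Schwarz, its integral on $x_0+I$ is $O(\sqrt\rho)$. Lemma 5.1(c) controls the positive part. Hence $v_\epsilon(\cdot+i)\to0$ in $L^1_{\rm loc}(\mathbb R)$.

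Take $\phi\in C_c^\infty(\mathbb R)$ with integral one, and let $h=\phi*v+2\pi(1-y)$, the convolution being horizontal. By (F3) and (11), $h$ is bounded and harmonic on $0<y<1$, and continuous up to the boundary. Since (F3) makes the convergence of $\phi*v_\epsilon$ uniform in $y$, we also have $h(t+i)=0$ and $\int_0^1h(t+iy)\,dy=0$.

By Poisson's formula for the strip, the last identity reads $k_1*h|_{\mathbb R}=0$, where $k_1\in L^1$ and

$$\hat k_1(\xi)=\int_0^1\frac{\sinh(\xi(1-y))}{\sinh\xi}\,dy>0.$$

So $h=0$ by (F2), which identifies $v$.

The measure $\Delta v/2\pi$ is twice Lebesgue measure on $\mathbb R$, and there are two zeros per radius. This gives (a). Differentiating gives (b). Finally, (F1) bounds $\zeta'$, and (c) follows by Cauchy's estimates and integration from a nearby radius. ∎

### 5.5 The average phase on the two sides

**Lemma 5.6.** *We have $\int_{x_0}^{x_0+1}(\theta(x)-2\pi\nu(x))\,dx\to-\pi/2$.*

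*Proof.* Let $G=2\pi\rho\,\zeta/\zeta'$. For small fixed $\delta$, write

$$\zeta(z)=\zeta(z-i\delta)+i\int_0^\delta\zeta'(z-is)\,ds.$$

By Lemma 5.5, the first term is exponentially smaller than $\zeta'(z)$, and $\zeta'(z-is)=\zeta'(z)e^{-2\pi\rho s(1+o(1))}$. So $G(x_0+\cdot)\to i$ locally uniformly on $0<y<1$. We now show that $\operatorname{Im}G$ stays positive down to the real axis.

First, we claim that

$$\partial_yu\ge\rho y\qquad(|x-x_0|\le3,\ 0<y\le1/2).\tag{12}$$

Write $u=\sum_l\log|z-z_l|+H$, summing over the zeros within distance $4$ of $x_0$. The function $H/\rho$ is harmonic, even in $y$, and bounded in $L^1_{\rm loc}$. Hence

$$y^{-1}\partial_yu=\sum_l|z-z_l|^{-2}+O(\rho).$$

The sum decreases with $y$, and at a fixed height $y=\delta$ it equals $(2\pi/\delta+O(1))\rho$. For small $\delta$ this proves (12) when $y\le\delta$. Lemma 5.5(b) covers $y\ge\delta$.

If $a$ is a radius within distance $3$ of $x_0$, then $\zeta(a)=0$, and (12) gives

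$$|G(a+iy)|\le2\pi\rho\int_0^ye^{-\rho(y^2-s^2)/2}\,ds\le\frac{4\pi}y.$$

Choose radii $a=x_0-2+o(1)$ and $a'=x_0+2+o(1)$, and consider the rectangle $(a,a')\times(0,\frac12)$. For any fixed $\delta>0$ and small $\epsilon$, its boundary satisfies the following.

* On the top, $\operatorname{Im}G\ge1/2$.
* On the vertical sides, $\operatorname{Im}G\ge-4\pi y^{-1}\mathbf 1_{y\le\delta}$.
* On the bottom, $G$ is real except for simple poles at the maxima of $\zeta$. Their residues are negative, so $\liminf\operatorname{Im}G\ge0$.

Let $z$ be a point of the rectangle with $|\operatorname{Re}z-x_0|<3/2$. Seen from $z$, the top has harmonic measure at least $c\operatorname{Im}z$. By separation of variables, the density of harmonic measure at height $y$ on a vertical side is at most $Cy\operatorname{Im}z$. Thus $\operatorname{Im}G(z)\ge(c-C\delta)\operatorname{Im}z$, which is positive for small $\delta$.

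On this smaller rectangle, $\arg G\in(0,\pi)$ is harmonic and tends to $\pi/2$. By (F3), its boundary values $\pi\mathbf 1_{\zeta'<0}$ converge weakly to $\pi/2$. Lemma 5.3(a) concludes the proof. ∎

For the top side we need the structure of $\mu$ at scale $1/\rho$. Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

**Lemma 5.7.** *On any fixed bounded set, intervals of length $1/\rho$ eventually have $w$-mass at most $C/\rho$. If $x_1=x_0+O(1)$, every vague limit $\omega$ of $\sum_j\rho w_j\delta_{\rho(a_j-x_1)}$ satisfies*

$$\int\operatorname{sinc}^2(s-t)\,d\omega(s)=1\qquad(t\in\mathbb R).\tag{13}$$

*Proof.* Let $\psi_0$ be a Schwartz function on $\mathbb R^2$ with spectrum in $\{|\xi|\le2\pi-2\delta\}$, for some $\delta>0$. The entire function $\psi(Y)=\rho^2\psi_0(\rho Y)e^{-\delta\rho\,Y\cdot Y}$ is bounded in $L^1(\mathbb R^2)$ and satisfies

$$|\psi(Y+iY')|\le C\rho^2e^{(2\pi-\delta)\rho-\delta\rho|Y|^2}\qquad(|Y'|\le1).\tag{14}$$

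Let $X=(x_1,0)$. For a unit vector $e$, we compute in two ways

$$I_e=\int\psi(Y-ie)\,(\eta*\mu)(X+Y)\,dY.$$

*First computation.* The function $\eta*\mu$ is bounded. By (14), at a cost $o(1)$, we may restrict the integral to a large fixed square with a side parallel to $e$. By (2), (14) and Lemma 5.5(c), we may then replace $\eta*\mu$ by $g$, again at a cost $o(1)$.

Since $V$ is analytic, $g(X+\cdot)\to g_0$ locally uniformly on $\mathbb C^2$. Shift the contour by $ie$; the side terms are $o(1)$ by (14). This gives $I_e\to g_0\int\psi_0$, uniformly in $e$.

*Second computation.* Replace $ie$ by $ite$ with $t<1$, and move the shift onto $\eta$. The average of $\eta(Y+ite)$ over $e$ is

$$\eta_t(Y)=\frac{|Y|^2+1-t^2}{\big((|Y|^2+1-t^2)^2+4t^2|Y|^2\big)^{3/2}},$$

which is positive with integral $\pi$. Off the origin, it converges as $t\to1$ to $\eta_1(Y)=|Y|^{-1}(|Y|^2+4)^{-3/2}$, whose integral is $\pi/2$. Since $\eta_t\le|Y|^{-4}$, the weak limit is $\frac\pi2\delta_0+\eta_1$.

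Put $B(X')=\int\psi(Y-X')\,d\mu(Y)$. Comparing the two computations gives

$$\frac\pi2B(X)+(\eta_1*B)(X)\longrightarrow g_0\int\psi_0.\tag{15}$$

First take $\psi_0\ge0$ with $\psi_0\ge1$ on the unit disc. Both terms in (15) are nonnegative, so the disc of radius $1/\rho$ around $X$ has mass at most $C\rho^{-2}$. As $x_1$ is arbitrary and $\mu$ is radial, the first claim follows.

For general $\psi_0$, this mass bound shows that $B(X+\cdot)$ is locally uniformly bounded. It converges weakly to $\frac{g_0}\pi\int\psi_0$ by Lemma 5.4, and its $L^1$ norm on every unit disc is bounded by Lemma 5.1(a). Hence $(\eta_1*B)(X)\to\frac{g_0}2\int\psi_0$, and (15) gives $B(X)\to\frac{g_0}\pi\int\psi_0$.

After dilation by $\rho$ around $X$, the circles become vertical lines, and $\rho^2\mu$ converges to $\frac{g_0}\pi\,\omega\otimes dt$. The mass bound and the Gaussian factor control the tails. Therefore $\iint\psi_0\,d\omega\,dt=\int\psi_0$.

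Taking products for $\psi_0$, we obtain $\int\psi_1\,d\omega=\int\psi_1$ for every Schwartz function $\psi_1$ on $\mathbb R$ with spectrum in $(-2\pi,2\pi)$. Apply this to

$$\psi_1(s)=\operatorname{sinc}^2\big((1-\kappa)(s-t)\big)\,\chi(\kappa s),$$

where $\chi$ is Schwartz, has spectrum in $[-1,1]$, and $\chi(0)=1$. Letting $\kappa\to0$ gives (13) by dominated convergence. ∎

The next proof starts with the classical extremal property of Fejér's kernel, a band-limited analogue of the Chebyshev–Markov bound on quadrature weights.

**Lemma 5.8.** *Uniformly over all but $o(\rho)$ of the radii in $[x_0,x_0+1]$, we have $\rho w_j\to1$ and $\rho(a_{j+1}-a_j)\to1$. Moreover,*

$$\int_{x_0}^{x_0+1}\big(\theta(x+i)-2\pi\nu(x)\big)\,dx\longrightarrow\frac\pi2.$$

*Proof.* By (13), no limit $\omega$ has an atom of mass greater than one. So $\max_j\rho w_j\le1+o(1)$ on our interval. It contains $(1+o(1))\rho$ radii, of total weight $1+o(1)$. Hence there is $\delta_\epsilon\to0$ such that all but $o(\rho)$ indices satisfy $\rho w_j,\rho w_{j+1}\ge1-\delta_\epsilon$. Call these indices *regular*.

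Take any sequence of regular indices, and let $x_1=a_j$. Then $\omega(\{0\})=1$. Identity (13) at $t=0$ shows that $\omega$ is carried by $\mathbb Z$, and at integer $t$ it gives $\omega=\sum_{l\in\mathbb Z}\delta_l$. Since $a_{j+1}$ is the next radius and $\rho w_{j+1}\to1$, we get $\rho(a_{j+1}-a_j)\to1$.

The regular gaps therefore fill all but $o(1)$ of the interval. The integrand is bounded, so it suffices to show that its mean on a regular gap tends to $\pi/2$. Define

$$\Psi_\epsilon(z)=\frac{\sqrt\rho}{g_0x_0}\,F(a_j+i+z/\rho).$$

By (3) and (4), locally uniformly on $\{\operatorname{Im}z\le0\}\setminus\mathbb Z$,

$$\Psi_\epsilon'(z)\longrightarrow-\sum_{l\in\mathbb Z}\big(2i(z-l)\big)^{-3/2}.$$

Indeed, by (5) and Lemma 5.7, the radii at distance between $T/\rho$ and $1$ from $a_j$ contribute $O(T^{-1/2})$. The more distant radii and $P$ contribute $O(\rho^{-1/2})$.

To find the constant of integration, consider the rectangle $|x-a_j|\le1$, $\frac12\le y\le1-\frac1\rho$. There $|F'|/x_0\le C\sqrt\rho$, by (6) and Lemma 5.7. On its bottom side, $(|F|+|F'|)/x_0\le e^{-3\rho}$ by Lemma 5.5(c). The two-constants theorem gives

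$$|\Psi_\epsilon'(-is)|\le Ce^{-cs}\qquad(1\le s\le\rho/2).$$

Since also $\Psi_\epsilon(-i\rho/2)\to0$, the functions $\Psi_\epsilon$ converge to the primitive that vanishes at $-i\infty$. By Poisson summation, this primitive is

$$\Psi(z)=-ic\sum_{m\ge1}m^{-1/2}e^{-2\pi imz},\qquad c>0.$$

On $(0,1)$ we have $\Psi(1-t)=-\overline{\Psi(t)}$ and $\operatorname{Im}\Psi(1/2)>0$. By analyticity, $\operatorname{Im}\Psi\ne0$ almost everywhere.

In particular, $t=1/2$ eventually belongs to the middle interval of Lemma 5.3(b). So $\theta(x+i)-2\pi\nu(x)$, at $x=a_j+t/\rho$, converges almost everywhere to the value $\vartheta(t)$ of $\arg\Psi(t)$ lying in

* $(0,\pi)$, if $\operatorname{Im}\Psi(t)>0$;
* $(\pi,2\pi)$, if $\operatorname{Im}\Psi(t)<0$ and $t<1/2$;
* $(-\pi,0)$, if $\operatorname{Im}\Psi(t)<0$ and $t>1/2$.

The symmetry of $\Psi$ gives $\vartheta(t)+\vartheta(1-t)=\pi$, so $\vartheta$ has mean $\pi/2$. ∎

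### 5.6 Proof of Theorem 3.2

By (10) and Lemmas 5.6 and 5.8, $\rho(x_0)-\rho(x_0+1)\to1$. This holds along every sequence with $x_0\to\infty$ and $L-x_0\to\infty$. So for each $\delta>0$ there is $T$ such that, for small $\epsilon$,

$$|\rho(x)-\rho(x+1)-1|\le\delta\qquad(T\le x\le L-T).$$

Sum these increments, using the Lipschitz bound and $\rho(L')=O(1)$. Along every such sequence we obtain

$$\rho(x_0)\sim L-x_0.$$

With $x_0=r/\epsilon$, point 1 is Lemma 5.5(a). Point 2 is Lemma 5.8, since $\lambda_j=\epsilon^2x_0g_0w_j$.

The upper bound in point 3 is Lemma 5.5(c). For the lower bound, suppose that $\zeta\le e^{-(2\pi+\delta)\rho}$ on $[x_0,x_0+1]$ along a subsequence. The subharmonic function $\rho^{-1}\log|\zeta|+2\pi(1-y)$ is at most $o(1)$ on $[x_0,x_0+1]\times[0,\frac12]$, and at most $-\delta$ on its bottom side. By the two-constants theorem, it is at most $-c\delta$ near the centre. Cauchy's estimate for $\zeta'$ then contradicts the convergence in Lemma 5.5.

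By point 1, given $\delta>0$, we can choose $T$ so that each interval $[x,x+1]\subset[T,L-T]$ contains between $(1-\delta)(L-x)$ and $(1+\delta)(L-x)$ radii. It remains to count the radii within distance $T+1$ of $0$ or $L$.

By (3) and (4), $|F|\le CL^2$ on $\{|x|\le2L,\ |y|\le3/4\}$. At $x=T$ and at $x=L-T$ we have $\rho(x)\le CL$. With Lemma 5.1(c), this yields $y\in[0,\frac12]$ such that $|F(x+iy)|\ge e^{-CL}$. Apply Jensen's formula around this point, in the rectangle $(x-2T,x+2T)\times(-\frac34,\frac34)$ mapped conformally to a disc. It shows that there are at most $C_TL$ such radii.

Summing the local counts and letting $\delta\to0$ gives $N\sim\int_0^L(L-x)\,dx=L^2/2$, together with the triangular law. ∎
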